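\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\Gf}{\mathfrak{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\preceq_{\mathrm{st}}}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Time Consistency and Stochastic Order\\
for Additive Costs in Ergodic Markov Systems}
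\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-consistent Markov risk measures that agree with first-order
stochastic dominance on the additive costs of one fixed Markov process. The
process is time-homogeneous and ergodic, satisfies a serial dependence
condition, and has transition laws equivalent to its stationary law. This
includes every finite irreducible continuous-time chain with at least two
states. The horizon is unbounded, and for infinite state spaces the risk
measure is time-homogeneous. We assume no convexity, strict monotonicity, or
regularity in time. We prove that the risk measure is either entropic or a
fixed weighted average of the best and the worst outcome, unless the process
is a symmetric two-state chain. For such chains we construct other solutions.
On finite irreducible continuous-time chains, we also show that a
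time-homogeneous Markov risk measure which dominates the expectation, and is
neither entropic nor worst-case, reverses stochastic dominance by an amount
proportional to the horizon. This applies to the risk-averse Kolmogorov
equations derived from the Average Value at Risk and from the first-order
mean--semideviation.
\end{abstract}

\section{Introduction}

Two requirements are natural for the evaluation of costs in a Markov system.
It should be possible to compute the evaluation backward in time, by means of
value functions, and a stochastically smaller total cost should never be
judged worse. We ask which evaluations meet both requirements when the system
is given and only its additive costs are compared.

The axiomatic treatment of risk \cite{ADEH} was extended to dynamic models in
\cite{CDK}, among many other works, and to Markov models in \cite{Rus}. Its
main negative result is the theorem of Kupper and Schachermayer \cite{KS}: on a
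sufficiently rich filtered space, a relevant, law-invariant, and
time-consistent risk measure is entropic, possibly with a limiting value of the
parameter. Two-period versions are proved in \cite{Fol,BPS}, and a
continuous-time version based on backward stochastic differential equations in
\cite{BDMS}. These theorems concern all bounded random variables on the space.
The related characterization in \cite{MGV} concerns all Markov decision models
simultaneously.

Dentcheva and Ruszczy\'nski \cite{DR} proposed Markov systems as a way around
this obstruction. Following \cite{FR}, they formulated time consistency through
the stochastic order of conditional distributions, concentrated on the additive
costs of a finite continuous-time chain, and derived a risk-averse backward
Kolmogorov equation. If their axiom is imposed on additive costs only, the
theorems above do not apply. These costs cannot be pasted along events, and the
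set of their distributions is not closed under mixing. The difference is real.
For a sequence of independent states, every mixture of entropic measures is
time-consistent on additive costs. Such mixtures are the monotone additive
statistics of Mu, Pomatto, Strack, and Tamuz \cite{MPST}; see \cite{GKLT} for
an earlier result, and \cite{BGPJD} for an application to dynamic programming.

We show that serial dependence destroys this freedom, with exactly one
exception among the processes that we consider. These are ergodic processes
whose transition laws are equivalent to the stationary law (Assumption
\ref{a:system}). They include irreducible positive recurrent continuous-time
chains and ergodic diffusions with positive transition densities. Suppose that
a Markov risk measure, time-homogeneous if the state space is infinite,
respects the stochastic order of additive costs for all initial conditions and
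horizons. Theorem \ref{t:main} states that it is one of
\[
\frac1\gamma\log \Eb\, e^{\gamma Z}\quad(\gamma\in\R),
\qquad\qquad
\lambda\operatorname{ess\,sup}Z+(1-\lambda)\operatorname{ess\,inf}Z
\quad(0\le\lambda\le1),
\]
where $\gamma=0$ stands for the expectation, unless the process has two equally
likely states. For that process there is a further two-parameter family, which
we construct; we do not claim that it exhausts the exceptional case.

The incompatibility does not fade in long horizons. On a finite irreducible
continuous-time chain, consider a time-homogeneous Markov risk measure that
dominates the expectation and is neither entropic nor worst-case. Theorem
\ref{t:reversal} provides two periodic cost streams such that the first has a
stochastically smaller total after any number of periods, but a risk larger by
a fixed amount per period. Consequently, the Average Value at Risk and
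first-order mean--semideviation equations of \cite{DR}, although
time-consistent, violate the stochastic order axiom of that paper on every such
chain, once the horizon is long enough.

Our starting point is the catalytic stochastic order studied in
\cite{AN,Fritz,MPST}: inequalities between all exponential moments of two
variables become a stochastic dominance relation after a suitable independent
variable is added to both. In \cite{MPST} the added variable is removed by the
additivity axiom, which we do not have. Instead, we build it from
\emph{neutral costs}, that is, costs reduced by their own value functions. Time
consistency makes them invisible to the risk measure. This leads to a set of
probability measures on the entropic parameter, which we identify by Fourier
and Laplace transform arguments.

Sections \ref{s:prelim} and \ref{s:mono} contain the model, the order axiom,
and examples. Section \ref{s:sums} is devoted to the stochastic order of
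independent sums. In section \ref{s:dual}, we introduce neutral costs and the
dual measures, whose structure is found in section \ref{s:structure}. The
classification is proved in section \ref{s:main}, and the long-horizon reversal
in section \ref{s:reversal}. Section \ref{s:ode} applies both results to the
backward equation.

\section{Preliminaries}\label{s:prelim}

\subsection{The Markov System}

Let $\{X_t\}$ be a time-homogeneous Markov process on a standard Borel space
$\Xc$, with $t\in[0,\infty)$ or $t\in\{0,1,2,\dots\}$. It has the transition
function $Q_t(\cdot|x)$ and an invariant probability measure $\pi$. We write
$P_{t,x}$ for its law given $X_t=x$, and $P_\pi$ for the law of the stationary
process, extended to negative times. The space $\Bc$ of bounded measurable
functions on $\Xc$ carries the uniform norm. For $f\in\Bc$, the symbols
$\sup f$ and $\inf f$ denote $\pi$-essential bounds, and the statement that $f$
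is constant is understood $\pi$-almost everywhere.

The following assumption is in force throughout the paper.

\begin{assumption}\label{a:system}
For every $x\in\Xc$, the measures $Q_t(\cdot|x)$, $t>0$, are equivalent to
$\pi$ and converge to $\pi$ in total variation as $t\to\infty$. Moreover, one
of two cases holds:
\begin{enumerate}
\item \emph{(finite case)} $\Xc$ is finite, $\pi$ charges every state, and
$X_0$ and $X_t$ are dependent under $P_\pi$ for every $t>0$;
\item \emph{(infinite case)} there are sets of arbitrarily small positive
$\pi$-measure, and $X_0$ and $X_{2t}$ are dependent under $P_\pi$ for some
$t>0$.
\end{enumerate}
\end{assumption}

A finite irreducible continuous-time chain with at least two states and
generator $G$ satisfies the assumption, because $Q_t=e^{tG}$ is positive and
invertible. In the other continuous-time examples of the introduction, $X_0$
and $X_t$ are dependent for small $t$. We call the system \emph{symmetric} if
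it has two states and $\pi=(\frac12,\frac12)$.

A \emph{cost} is a finite sum
\begin{equation}\label{cost}
Z=f_1(X_{t_1})+\dots+f_k(X_{t_k}),\qquad t_1<\dots<t_k,\quad f_i\in\Bc .
\end{equation}
We denote by $\Zc_t$ the set of costs with $t_1\ge t$, and by $\theta_sZ$ the
cost with all dates increased by $s$. Running costs are treated in section
\ref{s:ode}. Under $P_\pi$, and under $P_{t,x}$ with $t<t_1$, the law of
$(X_{t_1},\dots,X_{t_k})$ is equivalent to $\pi^{\otimes k}$. Hence
\begin{equation}\label{bounds}
\operatorname{ess\,sup}Z=\sum_i\sup f_i,\qquad
\operatorname{ess\,inf}Z=\sum_i\inf f_i .
\end{equation}

\subsection{Markov Risk Measures}

\begin{definition}\label{d:mrm}
A \emph{Markov risk measure} is a family of operators $S_{t,r}:\Bc\to\Bc$,
$0\le t\le r$, such that
\begin{enumerate}
\item $S_{t,r}f\le S_{t,r}g$ whenever $f\le g$;
\item $S_{t,r}0=0$, and $S_{t,r}(f+c)=S_{t,r}f+c$ for $c\in\R$;
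\item $S_{t,t}$ is the identity, and $S_{t,r}S_{r,s}=S_{t,s}$.
\end{enumerate}
It is \emph{time-homogeneous} if $S_{t,r}$ depends only on $r-t$; we then write
$S_{r-t}$.
\end{definition}

By (i) and (ii), the operators are nonexpansive. The risk of a cost
$Z\in\Zc_t$ of the form \eqref{cost} is the following function of the state at
time $t$:
\[
\varrho_t(Z)=S_{t,t_1}\Big(f_1+S_{t_1,t_2}\big(f_2+\dots+S_{t_{k-1},t_k}f_k\big)\Big).
\]
If the dates of $Z$ lie in $[t,r]$ and $W\in\Zc_r$, we have the time consistency
equation
\begin{equation}\label{tc}
\varrho_t(Z+W)=\varrho_t\big(Z+\varrho_r(W)(X_r)\big).
\end{equation}

\subsection{Entropic Profiles}

The \emph{profile} of a bounded random variable $Y$ is the function
$K_Y(\gamma)=\gamma^{-1}\log\Eb e^{\gamma Y}$ on $\Rbar=[-\infty,\infty]$. Its
values at $-\infty$, $0$, and $\infty$ are the essential infimum, the mean, and
the essential supremum. A profile is continuous and nondecreasing in $\gamma$.
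It is nonexpansive in $Y$ and additive over independent sums, which we denote
by $\oplus$. We set $\R^*=\R\setminus\{0\}$.

For $f\in\Bc$, we write $\kappa_\gamma(f)$ for the profile of $f$ under $\pi$,
and $U_t^\gamma f(x)$ for its profile under $Q_t(\cdot|x)$. Thus $U^0_t=Q_t$,
and for $t>0$ we have $U_t^\infty f=\sup f$ and $U_t^{-\infty}f=\inf f$.

\begin{lemma}\label{l:dependence}
Suppose $t>0$ and $X_0$, $X_t$ are dependent under $P_\pi$.
\begin{enumerate}
\item There is $f\in\Bc$ such that $U_t^\gamma f$ is nonconstant for all
$\gamma\in\R$.
\item If the system is not symmetric and $\gamma\ne\gamma'$ are real, then
$U_t^\gamma f-U_t^{\gamma'}f$ is nonconstant for some $f\in\Bc$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $p_D(x)=Q_t(D|x)$. Some $p_D$ is nonconstant, and $U_t^\gamma\one_D$ is a
strictly increasing function of $p_D$. This proves (i).

Suppose (ii) fails. The second-order expansion of $U_t^\gamma(f/n)$ as
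$n\to\infty$ shows that the variance of each $f$ under $Q_t(\cdot|x)$ is
constant in $x$. If there are two states $x,y$, this means that
$Q_t(y|x)=Q_t(y|y)$ or $Q_t(y|x)=Q_t(x|y)$. The first equation gives
independence and the second gives symmetry. Otherwise, every nontrivial set or
its complement is a member of a partition $D_1,D_2,D_3$ into non-null sets. By
polarization, the covariances $-p_{D_i}p_{D_j}$, $i\ne j$, are nonzero
constants. Then each $p_{D_i}$ is constant, which again gives independence.
\end{proof}

\section{Stochastic Monotonicity}\label{s:mono}

As usual, $Y\st Y'$ means that $P(Y>s)\le P(Y'>s)$ for all $s$. For bounded
variables we write $Y\prec Y'$ if
\[
\inf\big\{P(Y'>s)-P(Y>s):\
\operatorname{ess\,inf}Y'\le s\le\operatorname{ess\,sup}Y\big\}>0,
\]
with $\inf\emptyset=\infty$. This relation implies $Y\st Y'$. It is
\emph{stable}: it survives perturbations of the two laws that are sufficiently
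small in total variation and stay within the original essential bounds.

\begin{definition}\label{d:mono}
A Markov risk measure is \emph{stochastically monotonic} if, for all $t\ge0$,
$x\in\Xc$, and $Z,W\in\Zc_t$, the relation $Z\st W$ under $P_{t,x}$ implies
\begin{equation}\label{pref}
\varrho_t(Z)(x)\le\varrho_t(W)(x).
\end{equation}
It is \emph{weakly stochastically monotonic} if \eqref{pref} is required only
when $Z\prec W$.
\end{definition}

This is the axiom of \cite[Def.~3.1]{DR}, restricted to the costs \eqref{cost}.
Indeed, let $Z^{(r)}$ be obtained from $Z$ by replacing the terms dated after
$r$ with their risk at time $r$. Stochastic conditional time consistency
requires \eqref{pref} when $Z^{(r)}\st W^{(r)}$, and its strong form requires it
when $Z^{(r_1)}\st W^{(r_2)}$. Now $Z^{(r)}$ is a cost, it has the same risk as
$Z$ by \eqref{tc}, and it equals $Z$ for large $r$. Both forms are therefore
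equivalent to stochastic monotonicity.

\begin{example}\label{e:standard}
The \emph{entropic measure} with parameter $\gamma\in\R$ is given by
$S_t=U_t^\gamma$. By the Markov property, $\varrho_t(Z)(x)=K_Z(\gamma)$, with
the profile taken under $P_{t,x}$. The \emph{Hurwicz measure} with parameter
$\lambda\in[0,1]$ is given by
\[
S_tf=\lambda\sup f+(1-\lambda)\inf f,\qquad t>0 .
\]
By \eqref{bounds}, it satisfies
$\varrho_t(Z)(x)=\lambda K_Z(\infty)+(1-\lambda)K_Z(-\infty)$. Both measures
are stochastically monotonic.
\end{example}

\begin{example}\label{e:symmetric}
Let the system be symmetric, with $\Xc=\{-1,1\}$ and $\Eb[X_t|X_0=x]=r_tx$. Fix
$\gamma\in(0,\infty)$ and $\lambda\in(0,1)$, and define
\[
S_t=\lambda U_t^{\gamma}+(1-\lambda)U_t^{-\gamma}.
\]
For $f(x)=c+ax$ we have
\[
U_t^\gamma f(1)-U_t^\gamma f(-1)
=\frac2\gamma\operatorname{artanh}\big(r_t\tanh(\gamma a)\big),
\]
which is even in $\gamma$. Consequently, if $h_+-h_-$ is constant, then so is
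$U_t^\gamma h_+-U_t^{-\gamma}h_-$. For such a pair, translation invariance gives
\[
S_t\big(\lambda h_++(1-\lambda)h_-\big)
=\lambda U_t^\gamma h_++(1-\lambda)U_t^{-\gamma}h_- .
\]
It follows that $S$ is a semigroup and, by backward induction, that
\[
\varrho_t(Z)(x)=\lambda K_Z(\gamma)+(1-\lambda)K_Z(-\gamma).
\]
Thus $S$ is a stochastically monotonic Markov risk measure. It is not a Hurwicz
measure, because $r_t\ne0$. It is not entropic either. As $b\to\infty$, the
function $b^{-1}S_t(b\one_{\{1\}})$, $t>0$, tends to the constant $\lambda$,
whereas for an entropic measure the limit is $0$, $1$, or nonconstant.

For $\lambda=\frac12$ and a continuous-time chain with jump rate $q$, the value
functions solve the equation
\[
\frac{dv_t(x)}{dt}=-\frac q\gamma\sinh\big(\gamma[v_t(-x)-v_t(x)]\big).
\]
\end{example}

\begin{example}\label{e:necessary}
Some serial dependence and a long horizon are both needed for our result. If
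time is discrete and the states are independent, then
$S_tf=\int\kappa_\gamma(f)\,m(d\gamma)$, $t>0$, is stochastically monotonic for
every probability measure $m$ on $\Rbar$. Next, suppose that a chain stays in
its initial state throughout $[0,T]$ with probability greater than $\frac12$,
whatever that state is. Then the identity operators form a stochastically
monotonic Markov risk measure on $[0,T]$, because
$\varrho_t(Z)(x)=\sum_if_i(x)$ is the median of $Z$.
\end{example}

\section{Stochastic Order of Independent Sums}\label{s:sums}

It is known that $K_Y<K_{Y'}$ on $\Rbar$ implies $Y\oplus C\st Y'\oplus C$ for
some bounded $C$ \cite{Fritz,MPST}. We need the added variable to be a sum of
copies of a variable whose law we do not control. The proof uses a Bernoulli
decomposition, as in \cite{AGKW}, and the theorem of Poincar\'e and P\'olya
\cite[Thm.~56]{HLP}: \emph{if a real polynomial $q$ is positive on $(0,\infty)$,
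then $(1+z)^nq(z)$ has nonnegative coefficients for all large $n$.} Polynomial
multipliers of this kind were used for catalytic majorization in \cite{Turgut}.

\begin{lemma}\label{l:catalyst}
Let $Y$, $Y'$, and $C$ be bounded, and let
$d=\operatorname{ess\,sup}C-\operatorname{ess\,inf}C>0$. Denote by $C_N$ the sum
of $N$ independent copies of $C$. If $K_{Y'}-K_Y>6d$ on $\Rbar$, then
$Y\oplus C_N\prec Y'\oplus C_N$ for all large $N$.
\end{lemma}
\begin{proof}
Let $c$ be the midpoint between the essential bounds of $C$, and let
$p=P(C>c)\in(0,1)$. Let $q_-$ and $q_+$ be the quantile functions of $C$ given
$C\le c$ and $C>c$, respectively, and set $D=q_+-q_-\le d$. Choose
$u_0\in(0,1)$ with $q_-(u_0)<c$. Considering $u\le u_0$ and $u\ge u_0$
separately, we get
\[
D(u)\ge d_0:=\min\{c-q_-(u_0),\,q_+(u_0)-c\}>0 .
\]
We can represent $C_N$ as $\sum_{i=1}^N[q_-(\zeta_i)+D(\zeta_i)\xi_i]$, where
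all variables $\zeta_i,\xi_i$ are independent, $\zeta_i$ is uniform on $(0,1)$,
and $\xi_i$ is Bernoulli with parameter $p$.

Fix $h\in[d_0,d]$. Round $Y+3d$ up and $Y'-d$ down to the lattice
$h\mathbb Z$, and call the results $Y_h$ and $Y_h'$. Then $K_{Y_h}<K_{Y'_h}$.
The Laurent polynomial
\[
q(z)=\sum_{j\in\mathbb Z}\big[P(Y_h'>jh)-P(Y_h>jh)\big]z^j
=\frac{\Eb z^{Y_h'/h}-\Eb z^{Y_h/h}}{z-1}
\]
is thus positive on $(0,\infty)$, as the substitution $z=e^{\gamma h}$ shows.
After a rescaling of $z$, the Poincar\'e--P\'olya theorem provides $n(h)\ge1$
such that $(1-p+pz)^{n(h)}q(z)$ has nonnegative coefficients. This means that
\begin{equation}\label{binomial}
Y_h\oplus hB\st Y_h'\oplus hB,
\end{equation}
where $B$ is binomial with parameters $n(h)$ and $p$.

Cover $[d_0,d]$ by finitely many open intervals with centers $h_j$ and radii
$d/n(h_j)$. Let $N\ge\sum_jn(h_j)$, and condition on $\zeta_1,\dots,\zeta_N$.
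For one of the centers $h$, at least $n(h)$ of the numbers $D(\zeta_i)$ lie in
its interval. The sum of $D(\zeta_i)\xi_i$ over $n(h)$ such indices differs by
at most $d$ from a variable distributed as $hB$, and the other terms of $C_N$
are independent of it. Using \eqref{binomial} and removing the conditioning, we
obtain
\begin{equation}\label{shifted}
A+2d\st A',\qquad\text{where } A=Y\oplus C_N,\quad A'=Y'\oplus C_N .
\end{equation}

Finally, let $Nd\ge\operatorname{ess\,sup}Y-\operatorname{ess\,inf}Y$, and let
$a<b$ be the essential bounds of $A$. The support of $A$ contains $a+jd$ and
$b-jd$ for $j=0,\dots,N$, so it meets every open subinterval of $[a,b]$ of
length $2d$. The lower semicontinuous function $s\mapsto P(s-2d<A<s)$ is
therefore bounded away from zero on $[a+2d,b]$. Together with \eqref{shifted},
this gives $A\prec A'$.
\end{proof}

Independent sums can be imitated inside the Markov system.

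\begin{lemma}\label{l:decoupling}
Let $Z\in\Zc_t$ be considered under $P_{t,x}$, and costs $M_1,\dots,M_k$ under
$P_\pi$. As $s_1,\,s_2-s_1,\dots,s_k-s_{k-1}\to\infty$, the law of
$Z+\sum_i\theta_{s_i}M_i$ under $P_{t,x}$ converges in total variation to the
law of $Z\oplus M_1\oplus\dots\oplus M_k$, and eventually has the same essential
bounds. The same holds with $P_\pi$ in place of $P_{t,x}$.
\end{lemma}
\begin{proof}
Replace the transition kernels across the gaps between the summands by $\pi$,
proceeding from the first gap to the last. For a gap of length $s$, the law
changes by at most $\int\|Q_s(\cdot|y)-\pi\|\,\mu(dy)$, where $\mu$ is the law
of the state at the beginning of the gap. The measure $\mu$ is fixed for the
first gap and equals $\pi$ for the others, so these integrals tend to zero. The
claim about the bounds follows from \eqref{bounds}.
\end{proof}

\section{Neutral Costs and Dual Measures}\label{s:dual}

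In this section and the next, $S$ is a Markov risk measure, which is
time-homogeneous in the infinite case. Stochastic monotonicity is assumed only
where stated.

Fix a free ultrafilter $\Uc$ on the positive integers. For all $t\le r$,
including negative times, define
\[
\bar S_{t,r}f=\lim_{n\to\Uc}S_{t+n,r+n}f .
\]
The limit exists in the uniform norm, by compactness in the finite case and
trivially in the time-homogeneous case. Since the operators are nonexpansive,
compositions pass to the limit. Thus the risk $\bar\varrho_t(W)$ defined by
$\bar S$ is the limit of $\varrho_{t+n}(\theta_nW)$.

\begin{definition}\label{d:neutral}
A cost is \emph{neutral} if it has the form $M=W-\bar\varrho_t(W)(X_t)$ with
$W\in\Zc_t$. Profiles of neutral costs are always taken under $P_\pi$. We denote
by $\varGamma$ the additive group generated by these profiles, and by $\Vc$ its
closure in $C(\Rbar)$. A \emph{dual measure} is a probability measure $m$ on
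$\Rbar$ such that $\int V\,dm=0$ for all $V\in\Vc$. The convex set of dual
measures is denoted by $\Mf$.
\end{definition}

By \eqref{tc}, for every $Z\in\Zc_t$ and every neutral cost $M$,
\begin{equation}\label{invisible}
\lim_{n\to\Uc}\varrho_t(Z+\theta_nM)=\varrho_t(Z).
\end{equation}
Arbitrarily small neutral costs are available for Lemma \ref{l:catalyst}. If
$0<\pi(D)<1$, then by \eqref{bounds} the essential bounds of
\begin{equation}\label{small}
C=\varepsilon\one_D(X_1)-\bar S_{0,1}(\varepsilon\one_D)(X_0)
\end{equation}
differ by a number in $[\varepsilon,2\varepsilon]$.

Adding neutral costs produces only integer combinations of profiles. The next
lemma allows us to use real ones.

\begin{lemma}\label{l:linear}
The set $\Vc$ is a linear subspace of $C(\Rbar)$.
\end{lemma}
\begin{proof}
It suffices to show that $pK_M\in\Vc$ for $p\in(0,1)$ and
$M=W-\bar\varrho_t(W)(X_t)$. Let $F_j$, $j=0,\dots,N$, be the profile of the
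neutral cost obtained from $(j/N)W$ in the same way. Then $F_0=0$, $F_N=K_M$,
and, by nonexpansiveness, $\|F_j-F_{j-1}\|\le c/N$, where $c>0$ depends only on
$W$. For independent Bernoulli variables $\xi_j$ with parameter $p$, define
\[
R=\sum_{j=1}^N(\xi_j-p)(F_j-F_{j-1}).
\]
Every realization of $pK_M+R$ belongs to $\varGamma$. For each $\gamma$,
Hoeffding's inequality gives
$P(|R(\gamma)|>\varepsilon)\le2\exp(-2N\varepsilon^2/c^2)$.

The function $F=\sum_jF_j$ is continuous and nondecreasing, with total increase
at most $2cN$. Since every $F_j$ is nondecreasing,
$|R(\gamma)-R(\gamma')|\le2|F(\gamma)-F(\gamma')|$. Hence there is a
deterministic set of $O(N/\varepsilon)$ points such that $|R|\le\varepsilon$ on
this set implies $\|R\|\le2\varepsilon$. For large $N$, this event has positive
probability.
\end{proof}

The following separation argument is of the type used in \cite{GKLT,MPST}.

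\begin{lemma}\label{l:duality}
If $\varGamma$ contains no strictly positive function, then $\Mf\ne\emptyset$
and
\begin{equation}\label{duality}
\max_{m\in\Mf}\int F\,dm=\inf_{V\in\varGamma}\,\max_{\Rbar}\,(F+V),
\qquad F\in C(\Rbar).
\end{equation}
\end{lemma}
\begin{proof}
Denote the right-hand side by $J(F)$. It does not change if $\varGamma$ is
replaced by $\Vc$, so $J$ is sublinear by Lemma \ref{l:linear}. By assumption,
$\min F\le J(F)\le\max F$. A linear functional dominated by $J$ is therefore
integration with respect to a probability measure, and it vanishes on $\Vc$.
Conversely, every dual measure defines such a functional. The Hahn--Banach
theorem yields the result.
\end{proof}

\begin{theorem}\label{t:bounds}
If $S$ is weakly stochastically monotonic, then $\Mf\ne\emptyset$. For all
$t\ge0$, $x\in\Xc$, and $Z\in\Zc_t$, with $K_Z$ taken under $P_{t,x}$,
\begin{equation}\label{sandwich}
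\min_{m\in\Mf}\int K_Z\,dm\le\varrho_t(Z)(x)\le\max_{m\in\Mf}\int K_Z\,dm .
\end{equation}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{implication}
K_Z+V<K_W\ \text{ for some }V\in\varGamma
\quad\Longrightarrow\quad \varrho_t(Z)(x)\le\varrho_t(W)(x).
\end{equation}
Write $V=\sum_iK_{M_i}-\sum_jK_{M_j'}$ with neutral costs $M_i$ and $M'_j$. Set
$Y=Z\oplus\bigoplus_iM_i$ and $Y'=W\oplus\bigoplus_jM'_j$. Since $\Rbar$ is
compact, $K_{Y'}-K_Y$ has a positive minimum. Lemma \ref{l:catalyst}, with a
sufficiently small cost \eqref{small}, gives $Y\oplus C_N\prec Y'\oplus C_N$ for
some $N$.

Append to $Z$ shifted versions of the costs $M_i$ and of $N$ copies of $C$.
Append to $W$ shifted versions of the costs $M'_j$ and of $N$ copies of $C$. By
Lemma \ref{l:decoupling} and stability, the resulting costs satisfy
$\tilde Z\prec\tilde W$ whenever all gaps are large enough. Choosing the shifts
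one after another by \eqref{invisible}, we can also make their risks
arbitrarily close to those of $Z$ and $W$. This proves \eqref{implication}.

If $\varGamma$ contained a strictly negative function, \eqref{implication} would
fail for a small positive constant $Z$ and $W=0$. Hence Lemma \ref{l:duality}
applies. Taking constant $W$ in \eqref{implication} and using \eqref{duality},
we get the upper bound. The lower bound follows in the same way, with a
constant on the left side.
\end{proof}

\section{The Structure of Dual Measures}\label{s:structure}

Throughout this section we fix $m\in\Mf$. We denote by $m_0$, $m_+$, and $m_-$
its masses at $0$, $\infty$, and $-\infty$, and we set
\[
\varPhi(g)=\int\kappa_\gamma(g)\,m(d\gamma),\qquad g\in\Bc .
\]
If the system is symmetric, we assume that $m$ is \emph{reduced}: its
restriction to $\R^*$ and the reflection of this restriction are mutually
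singular. A reduced dual measure exists whenever $\Mf\neq\emptyset$. Indeed, in
a symmetric system every cost is distributed symmetrically about its mean under
$P_\pi$, so that $K_M(\gamma)+K_M(-\gamma)=2K_M(0)$. The common part of the two
measures can thus be moved to $0$.

\begin{lemma}\label{l:equation}
Let $t>0$, $f\in\Bc$, and $v=\bar S_{0,t}f$. Then
\begin{equation}\label{key}
\int\kappa_\gamma\big(g+U_t^\gamma f\big)\,m(d\gamma)=\varPhi(g+v)
\qquad\text{for all } g\in\Bc .
\end{equation}
\end{lemma}
\begin{proof}
The two sides are the integrals of the profiles of $Y_1=g(X_0)+f(X_t)$ and
$Y_2=(g+v)(X_0)$ under $P_\pi$. Set $k_r=\bar S_{-r,0}(g+v)$ for $r>0$. Both
costs $Y_i-k_r(X_{-r})$ are neutral, and $\|k_r\|\le\|g+v\|$. As $r\to\infty$,
\[
K_{Y_i-k_r(X_{-r})}(\gamma)-K_{Y_i}(\gamma)-\kappa_\gamma(-k_r)\to0
\]
boundedly. For finite $\gamma$ this holds because $X_{-r}$ and $(X_0,X_t)$
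become independent in total variation. For $\gamma=\pm\infty$ it follows from
\eqref{bounds}. Integrating, we see that $\int K_{Y_i}\,dm=-\lim_r\varPhi(-k_r)$
for $i=1,2$.
\end{proof}

We shall deduce from \eqref{key} that $m$ has at most one point of support in
$\R^*$. In the infinite case, we use sets of small measure.

\begin{lemma}\label{l:infinite}
In the infinite case, if $m(\R^*)>0$, then the restriction of $m$ to $\R^*$ is
concentrated at one point $\gamma$, and $\bar S_{0,t}f-U_t^\gamma f$ is constant
for all $t>0$ and $f\in\Bc$.
\end{lemma}
\begin{proof}
Fix $t$ and $f$, let $v=\bar S_{0,t}f$ and $M=f(X_t)-v(X_0)$, and let
$|M|\le c$. For a non-null set $A$, let $e_A$ be the profile of $M$ given
$X_0\in A$. With $g-v$ in place of $g$, equation \eqref{key} reads
\begin{equation}\label{key2}
\int\big[K_{g(X_0)+M}(\gamma)-\kappa_\gamma(g)\big]\,m(d\gamma)=0 .
\end{equation}
The integrand is bounded by $c$.

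Take a partition $A,A',B$ of $\Xc$ into non-null sets with
$L=\pi(A)/\pi(A')<\frac12$, and set $d=e_A-e_{A'}$. Substitute
$g=-a\one_A-N\one_B$ with $a>2c$, and let $N\to\infty$. The limit of the
integrand is $e_B(\gamma)$ for $\gamma<0$, $\Eb M$ for $\gamma=0$, and
$e_{A'}(\infty)$ for $\gamma=\infty$. For the remaining $\gamma$, it is
$e_{A'}(\gamma)$ plus the integrand of
\[
I(a)=\int_{(0,\infty)}\frac1\gamma
\log\frac{1+Le^{\gamma(d(\gamma)-a)}}{1+Le^{-\gamma a}}\;m(d\gamma).
\]
Hence $I$ is constant on $(2c,\infty)$. It tends to $0$ at infinity, and so it
vanishes. Expanding the logarithms, we obtain for all $b>0$
\[
0=I(2c+b)=\sum_{k\ge1}(-1)^{k-1}L^k\int_{(0,\infty)}e^{-k\gamma b}\,
\omega_k(\gamma)\,m(d\gamma),
\qquad
\omega_k(\gamma)=\int_0^{d(\gamma)}e^{k\gamma(s-2c)}\,ds .
\]
Since $|d|\le2c$, we have $|\omega_k|\le|\omega_1|\le2c$. Let $\nu_k$ be the
image of the signed measure $\omega_km$ on $(0,\infty)$ under
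$\gamma\mapsto k\gamma$. By uniqueness of the Laplace transform,
$\sum_k(-1)^{k-1}L^k\nu_k=0$. In the total variation norm,
\[
\|\nu_1\|\le\sum_{k\ge2}L^{k-1}\|\nu_k\|\le\frac{L}{1-L}\|\nu_1\| .
\]
Thus $\nu_1=0$. By continuity, $e_A(\gamma)=e_{A'}(\gamma)$ at every
$\gamma\in(0,\infty)$ in the support of $m$.

Suppose that $h=U_t^\gamma f-v$ is nonconstant for such a point $\gamma$. There
are disjoint non-null sets $A_1,A_2,A_3$ with $\sup_{A_1}h<\inf_{A_2}h$ and
$\pi(A_3)<\frac12\min\{\pi(A_1),\pi(A_2)\}$. To obtain them, choose the first
two sets and then remove from both a sufficiently small set $A_3$. We have just
shown that $e_{A_1}(\gamma)=e_{A_3}(\gamma)=e_{A_2}(\gamma)$. This is
impossible, because $e_A(\gamma)=\gamma^{-1}\log\pi(e^{\gamma h}|A)$.

The same conclusion holds for $\gamma<0$, since \eqref{key2} is preserved when
$M$ is replaced by $-M$ and $m$ by its reflection. Hence
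$U_t^\gamma f-\bar S_{0,t}f$ is constant for all $t$, $f$, and all points
$\gamma\in\R^*$ of the support. By Lemma \ref{l:dependence}(ii), there is only
one such point.
\end{proof}

A finite space has no small sets. We shall instead linearize \eqref{key} as
$t\to\infty$, and apply a uniqueness result of Wiener type. It shows where the
symmetric exception comes from. For $p\in(0,1)$, let
$\psi_p(s)=pe^s/(1-p+pe^s)$.

\begin{lemma}\label{l:fourier}
Let $\nu$ be a finite signed measure on $\R^*$. If the function
$a\mapsto\int\psi_p(\gamma a)\,\nu(d\gamma)$ is constant on each of the
half-lines $a>0$ and $a<0$, then $\nu$ is even. If, in addition,
$p\ne\frac12$, then $\nu=0$.
\end{lemma}
\begin{proof}
The function $k(s)=s\psi_p'(s)$ is bounded, and differentiation gives
$\int k(\gamma a)\,\nu(d\gamma)=0$ for $a\ne0$. Define $k_\pm(s)=k(s)\pm k(-s)$,
and $\nu_\pm(A)=\nu(A)\pm\nu(-A)$ for $A\subset(0,\infty)$. Then
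\[
\int_{(0,\infty)}k_\pm(\gamma a)\,\nu_\pm(d\gamma)=0,\qquad a>0 .
\]
In logarithmic coordinates these are convolution equations. The kernels
$y\mapsto k_\pm(e^y)$ decay exponentially in both directions, so their Fourier
transforms are analytic near the real axis. If a kernel is not identically
zero, its transform has only isolated zeros. The continuous Fourier transform
of the corresponding measure then vanishes everywhere. It remains to note that
$k_->0$ on $(0,\infty)$, and that $k_+\not\equiv0$ when
$\psi_p''(0)=p(1-p)(1-2p)\neq0$.
\end{proof}

\begin{lemma}\label{l:finite}
The conclusion of Lemma \ref{l:infinite} also holds in the finite case, if
$m(\R^*)>0$.
\end{lemma}
\begin{proof}
Call a state $x$ \emph{regular} if $\pi(x)\ne\frac12$ or the system is
symmetric. At most one state is not regular. If $x$ is regular and a measure
$\nu\ll m$ satisfies the hypothesis of Lemma \ref{l:fourier} with $p=\pi(x)$,
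then $\nu=0$. In the symmetric case, this is because $m$ is reduced.

Fix $f$ and write $\bar S_{0,t}f=c_t+w_t$, with $c_t\in\R$ and $\pi(w_t)=0$.

\emph{Step 1: $w_t\to0$ as $t\to\infty$.} The family $w_t$ is bounded. Suppose
that it has a cluster point $w\ne0$. The left side of \eqref{key} converges to
$\varPhi(g)+\varPhi(f)$, so $\varPhi(g+w)-\varPhi(g)$ does not depend on $g$.
Therefore $\varPhi(g)=\varPhi(g+nw)-\varPhi(nw)$ for all integers $n$. Let $A_+$
and $A_-$ be the disjoint sets on which $w$ is maximal and minimal. Taking
$g=a\one_x$ and $n\to\infty$, we get
\[
\varPhi(a\one_x)=m_0\pi(x)a
+\int_{(0,\infty]}\kappa_\gamma(a\one_x|A_+)\,m(d\gamma)
+\int_{[-\infty,0)}\kappa_\gamma(a\one_x|A_-)\,m(d\gamma),
\]
where $\kappa_\gamma(\cdot|A)$ is the profile under $\pi(\cdot|A)$. The first
integral is convex in $a$ and vanishes if $x\notin A_+$. The second is concave
and vanishes if $x\notin A_-$. The limit $n\to-\infty$ gives the same formula
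with $A_+$ and $A_-$ interchanged. Hence $a\mapsto\varPhi(a\one_x)$ is both
convex and concave. Its derivative at $a\ne0$, which equals
\[
\int_{\R^*}\psi_{\pi(x)}(\gamma a)\,m(d\gamma)+m_0\pi(x)
+m_+\one_{\{a>0\}}+m_-\one_{\{a<0\}},
\]
is thus constant. For a regular $x$, Lemma \ref{l:fourier} gives $m(\R^*)=0$,
a contradiction.

\emph{Step 2: linearization.} Let $\varPi$ be the matrix with all rows equal to
$\pi$. By Assumption \ref{a:system}, $\eta_t=\|Q_t-\varPi\|$ is positive and
tends to $0$. Fix a sequence of times tending to infinity, independent of $f$,
along which $B_t=(Q_t-\varPi)/\eta_t$ converges to a matrix $B$. Then $B\ne0$,
$B\one=0$, and $\pi B=0$. Write
$U_t^\gamma f=\kappa_\gamma(f)+\eta_t\chi_\gamma^t$. We have
$\chi^t_{\pm\infty}=0$, $\chi_0^t=B_tf$, and for $\gamma\in\R^*$,
\[
\chi_\gamma^t=\frac1{\gamma\eta_t}
\log\Big(1+\eta_t\frac{B_te^{\gamma f}}{\pi(e^{\gamma f})}\Big)
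\ \longrightarrow\
\chi_\gamma=\frac{Be^{\gamma f}}{\gamma\,\pi(e^{\gamma f})} .
\]
These vectors are bounded uniformly in $\gamma$ and in large $t$, because
$B_t\one=0$ and $\|e^{\gamma f}/\pi(e^{\gamma f})-\one\|$ is at most a constant
times $\min\{1,|\gamma|\}$.

Set $\varepsilon_t=\max\{\eta_t,\|w_t\|\}$, which tends to $0$ by Step 1. Along
a subsequence, $\eta_t/\varepsilon_t\to\alpha$ and $w_t/\varepsilon_t\to h$,
where $\max\{\alpha,\|h\|\}=1$. By \eqref{key}, the quantity
\begin{equation}\label{quotient}
\frac1{\varepsilon_t}\int\big[\kappa_\gamma(g+\eta_t\chi^t_\gamma)
-\kappa_\gamma(g+w_t)\big]\,m(d\gamma)
\end{equation}
does not depend on $g$. Take $g=a\one_x$ with $a\ne0$, and set $p=\pi(x)$ and
$e_\gamma=\alpha\chi_\gamma-h$. Since $\pi(e_\gamma)=0$, the derivative of
$\kappa_\gamma$ at $g$ in the direction $e_\gamma$ equals
$e_\gamma(x)[\psi_p(\gamma a)-p]/(1-p)$. The point $\gamma=0$ contributes
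nothing to \eqref{quotient}. The limiting contributions of $\pm\infty$ depend
only on the sign of $a$. By dominated convergence, the measure
$e_\gamma(x)\,m(d\gamma)$ on $\R^*$ satisfies the hypothesis of Lemma
\ref{l:fourier}.

Consequently, for $m$-almost all $\gamma\in\R^*$, the vector $e_\gamma$ vanishes
at all regular states. Since $\pi(e_\gamma)=0$, it vanishes everywhere. The
value $\alpha=0$ would give $h=0$, so $\alpha>0$. By continuity, $\chi_\gamma$
takes the same value at all points $\gamma\in\R^*$ of the support of $m$. This
holds for every $f$.

\emph{Step 3: the support.} As $B\ne0$ and $B\one=0$, at least two columns of
$B$ are nonzero. Choose a regular state $y$ with $B\one_y\neq0$, and let
$p=\pi(y)$. For $f=b\one_y$,
\[
\chi_\gamma=\frac{e^{\gamma b}-1}{\gamma(1-p+pe^{\gamma b})}\,B\one_y .
\]
The limits of the scalar factor as $b\to\infty$ and $b\to-\infty$ are
\[
\Big(\frac1{\gamma p},\,-\frac1{\gamma(1-p)}\Big)\ \text{ if }\gamma>0,
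\qquad
\Big(\frac1{|\gamma|(1-p)},\,-\frac1{|\gamma|p}\Big)\ \text{ if }\gamma<0 .
\]
Two different points $\gamma,\gamma'$ give the same pair only if $p=\frac12$ and
$\gamma'=-\gamma$. In that case the system is symmetric and $m$ has atoms at
both points, which is impossible for a reduced measure. Hence $m$ is carried by
$\{0,\gamma,\pm\infty\}$ for a single $\gamma\in\R^*$.

Finally, fix $t$ and $f$, and let $v=\bar S_{0,t}f$. The function
$g\mapsto\kappa_\gamma(g+U_t^\gamma f)-\kappa_\gamma(g+v)$ is bounded and real
analytic on $\R^\Xc$. By \eqref{key}, it is also piecewise affine. It is
therefore equal to a constant $c$. Then
$\pi(e^{\gamma g}e^{\gamma U_t^\gamma f})=\pi(e^{\gamma g}e^{\gamma(v+c)})$ for
all $g$, and so $U_t^\gamma f=v+c$.
\end{proof}

The remaining part of $m$ is described by the functional
\[
\ell(f)=m_0\pi(f)+m_+\sup f+m_-\inf f .
\]

\begin{theorem}\label{t:structure}
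Let $m$ be a dual measure, reduced if the system is symmetric. Its restriction
to $\R^*$ equals $\beta\delta_\gamma$ for some $\beta\ge0$ and $\gamma\in\R^*$.
Moreover, with equalities understood $\pi$-almost everywhere:
\begin{enumerate}
\item If $\bar S_{0,t}f$ is constant for all $t>0$ and $f\in\Bc$, then
$\beta=0$ and $\bar S_{0,t}f=\ell(f)$.
\item Otherwise $m_+=m_-$, and both masses vanish unless $\Xc$ has two states.
In particular, $\ell$ is linear. For all $t>0$ and $f\in\Bc$,
\begin{align}
\ell(\bar S_{0,t}f)&=\ell(f) &&\text{if }\beta=0,\label{beta0}\\
\bar S_{0,t}f&=U_t^\gamma f+\ell(f-U_t^\gamma f) &&\text{if }\beta>0.
\label{beta1}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement is contained in Lemmas \ref{l:infinite} and \ref{l:finite}.
In case (i), these lemmas and Lemma \ref{l:dependence}(i) give $\beta=0$. Then
\eqref{key} with $g=0$ gives the formula.

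In case (ii), take a nonconstant $v=\bar S_{0,t}f$. The points $0$ and $\gamma$
contribute to the difference of the two sides of \eqref{key} an amount that does
not depend on $g$. Substituting $g=N(\one_A-\one_B)$ with a large $N$, we see
that
\[
m_+\sup_Av+m_-\inf_Bv
\]
has the same value for all pairs of disjoint non-null sets $A,B$. If there are
two states, this gives $m_+=m_-$. Otherwise, there are disjoint non-null sets
$A_1,A_2,A_3$ with $\sup_{A_1}v<\inf_{A_2}v$. Comparing $(A_1,A_3)$ with
$(A_2,A_3)$, we get $m_+=0$. Comparing $(A_3,A_1)$ with $(A_3,A_2)$, we get
$m_-=0$. On two states $\sup f+\inf f$ is linear in $f$, so $\ell$ is always
linear.

Now let $t$ and $f$ be arbitrary, and $v=\bar S_{0,t}f$. The cost
$f(X_t)-v(X_0)$ is neutral, and \eqref{bounds} yields
\[
\beta\,\kappa_\gamma(U_t^\gamma f-v)+\ell(f)-\ell(v)=0 .
\]
For $\beta=0$ this is \eqref{beta0}. For $\beta>0$ we substitute
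$v=U_t^\gamma f+c$ and $\ell(\one)=1-\beta$, and obtain \eqref{beta1}.
\end{proof}

\section{The Classification Theorem}\label{s:main}

We now combine the bounds of section \ref{s:dual} with Theorem
\ref{t:structure}.

\begin{theorem}\label{t:main}
Suppose that the system satisfies Assumption \ref{a:system} and is not
symmetric. Let $S$ be a Markov risk measure, time-homogeneous in the infinite
case. The following statements are equivalent:
\begin{enumerate}
\item $S$ is stochastically monotonic;
\item $S$ is weakly stochastically monotonic;
\item $S$ is an entropic measure with $\gamma\in\R$, or a Hurwicz measure with
$\lambda\in[0,1]$.
\end{enumerate}
For every symmetric system, {\rm(i)} does not imply {\rm(iii)}.
\end{theorem}
\begin{proof}
In view of Examples \ref{e:standard} and \ref{e:symmetric}, we only need to
derive (iii) from (ii). By Theorem \ref{t:bounds}, $\Mf\ne\emptyset$. We show
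that it has only one element.

In case (i) of Theorem \ref{t:structure}, we have
$m_0\pi(A)+m_+=\bar S_{0,1}\one_A$ whenever $0<\pi(A)<1$. Since the system is
not symmetric, $\pi(A)$ takes at least two such values. Thus $m_0$ and $m_+$,
and with them $m$, are determined by $\bar S$.

In case (ii), $\ell$ determines $m_0$ and $m_\pm$, because on two states $\pi$
is not uniform. Suppose that some $m\in\Mf$ has $\beta>0$, and let $m'$ be its
average with any other dual measure. Then $m'$ satisfies \eqref{beta1} with the
same $\gamma$ and with its own functional $\ell'$. Hence
$(\ell-\ell')(f-U_t^\gamma f)=0$. Letting $t\to\infty$, we get
\[
(\ell-\ell')(f)=(\ell-\ell')(\one)\,\kappa_\gamma(f),\qquad f\in\Bc .
\]
As $\kappa_\gamma$ is not linear, $\ell=\ell'$, and so $m=m'$.

Suppose next that case (ii) holds, that all dual measures have $\beta=0$, and
that two of them are different. Then $\Xc$ has two states, and the two
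functionals $\ell$ are linearly independent. By \eqref{beta0}, $\bar S_{0,1}$ is
the identity. However, \eqref{sandwich} gives
$S_{n,n+1}\one_x(x)\le\max\{Q_1(x|x),\frac12\}<1$ for all $n$, a contradiction.

Thus $\Mf=\{m\}$, and \eqref{sandwich} becomes an equality. In particular, $S$
is time-homogeneous, $\bar S=S$, and at every state
\begin{equation}\label{explicit}
S_tf=m_0Q_tf+\beta U_t^\gamma f+m_+\sup f+m_-\inf f,\qquad t>0 .
\end{equation}
Choose $t>0$ such that $X_0$ and $X_{2t}$ are dependent. Then $X_0$ and $X_t$
are dependent as well.

If $\beta=0$, the identity $S_{2t}=S_tS_t$ shows that $(m_0-m_0^2)Q_{2t}f$ is
constant for all $f$. Therefore either $m_0=1$, and $S$ is the expectation, or
$m_0=0$, and $S$ is a Hurwicz measure.

If $\beta>0$, then \eqref{beta1} and \eqref{explicit} show that
$m_0Q_tf-(1-\beta)U_t^\gamma f$ is constant for all $f$. Since
$nU_t^\gamma(f/n)\to Q_tf$, we get $m_0=1-\beta$. Then
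$m_0(U_t^0f-U_t^\gamma f)$ is constant for all $f$, and Lemma
\ref{l:dependence}(ii) gives $m_0=0$. Hence $\beta=1$ and $S_t=U_t^\gamma$.
\end{proof}

By Example \ref{e:necessary}, the theorem is false on a short time interval. On
long intervals it holds approximately.

\begin{corollary}\label{c:horizon}
Consider the finite case with a system that is not symmetric. Fix
$\varepsilon>0$ and finitely many costs $Z_i\in\Zc_{t_i}$, $t_i\ge0$. There is
$T_0$ with the following property. For every stochastically monotonic Markov
risk measure defined on $[0,T]$, $T\ge T_0$, some entropic or Hurwicz measure
$\varrho^*$ satisfies $\|\varrho_{t_i}(Z_i)-\varrho^*_{t_i}(Z_i)\|<\varepsilon$
for all $i$.
\end{corollary}
\begin{proof}
Otherwise, take counterexamples $S^n$ with horizons $T_n\to\infty$. Their
pointwise limit along $\Uc$ is a Markov risk measure on the whole time axis, and
the risk of each cost converges, because all operators are nonexpansive. The
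inequalities \eqref{pref} pass to the limit. By Theorem \ref{t:main}, the limit
is an entropic or a Hurwicz measure, which contradicts the choice of $S^n$.
\end{proof}

\section{Reversal of the Order in Long Horizons}\label{s:reversal}

In the rest of the paper, $X$ is a finite irreducible continuous-time chain with
at least two states and generator $G$. It may be symmetric. For a cost $Z$ with
dates in $(0,\tau)$, we write $Z_n=\sum_{k=0}^{n-1}\theta_{k\tau}Z$ for its
repetition over $n$ periods.

\begin{theorem}\label{t:reversal}
Let $S$ be a time-homogeneous Markov risk measure such that $S_tf\ge Q_tf$ for
all $t$ and $f$. Then exactly one of the following statements holds:
\begin{enumerate}
\item there is $\gamma\in[0,\infty]$ such that $S_t=U_t^\gamma$ for all $t>0$;
\item there are $\tau,\delta>0$ and costs $Z,W$ with dates in $(0,\tau)$ such
that, for all $n\ge1$ and $x\in\Xc$,
\[
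Z_n\st W_n\ \text{ under }P_{0,x},
\qquad\text{but}\qquad
\varrho_0(Z_n)(x)=\varrho_0(W_n)(x)+n\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The statements exclude each other by Example \ref{e:standard}. Note that
$\bar S=S$.

Suppose $\Mf\ne\emptyset$, and apply Theorem \ref{t:structure}. In its case (i),
$\ell(f)\ge Q_tf$ for all $t>0$. Letting $t\downarrow0$, we get
$\ell(f)=\max f$, so $S_t=U_t^\infty$. If \eqref{beta0} holds, then
$\ell(Q_tf)\le\ell(f)$. Letting $t\to\infty$, we get $\pi(f)\le\ell(f)$ for all
$f$, and thus $\ell=\pi$. The nonnegative function $S_tf-Q_tf$ then has mean
zero, so $S_t=Q_t$.

If \eqref{beta1} holds, we differentiate the inequality $S_tf\ge Q_tf$ at $t=0$:
\[
Hf(x)-\ell(Hf)\ge Gf(x),\qquad\text{where }\
Hf(x)=\frac1\gamma\sum_{z\in\Xc}G(z|x)\big(e^{\gamma(f(z)-f(x))}-1\big).
\]
Fix a state $y$. Define $q(x)=G(y|x)$ for $x\ne y$, and $q(y)=0$, so that
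$q\ge0$ and $q\ne0$. Substitute $f=(b/\gamma)\one_y$, divide by $e^b$, and let
$b\to\infty$. We obtain $\gamma^{-1}[q(x)-\ell(q)]\ge0$ for all $x$. Since
$\ell(q)\le(1-\beta)\max q$, this forces $\gamma>0$. The choice $x=y$ then gives
$\ell(q)=0$. The functional $\ell$ is either zero or charges every state. Hence
$\ell=0$ and $S_t=U_t^\gamma$. In all cases, statement (i) holds.

Suppose now that $\Mf=\emptyset$. By Lemma \ref{l:duality}, there are neutral
costs $M_i$, $M_j'$ and a number $\delta>0$ such that
$\delta+\sum_iK_{M_i}<\sum_jK_{M_j'}$. As in the proof of Theorem
\ref{t:bounds}, we add copies of a small cost \eqref{small} to both sides and
separate all summands by long gaps. This gives costs with $Z\prec W$ under
$P_\pi$, where $Z-\delta$ and $W$ are sums of neutral costs on disjoint time
intervals. By time homogeneity and \eqref{tc}, we have
$\varrho_0(Z)\equiv\delta$ and $\varrho_0(W)\equiv0$, and this remains true
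after any forward shift.

Shift both costs to the middle of a long interval $[0,\tau]$. As
$\tau\to\infty$, their laws given $X_0=x$ and $X_\tau=y$ converge to their laws
under $P_\pi$, and they have the same supports. For a large $\tau$, stability
yields
\begin{equation}\label{bridge}
Z\prec W\quad\text{given }X_0=x,\ X_\tau=y,\qquad\text{for all }x,y\in\Xc .
\end{equation}
Given $X_0,X_\tau,\dots,X_{n\tau}$, the costs incurred in different periods are
independent. Hence $Z_n\st W_n$ conditionally, and therefore also under
$P_{0,x}$. By \eqref{tc}, $\varrho_0(Z_n)\equiv n\delta$ and
$\varrho_0(W_n)\equiv0$.
\end{proof}

\section{Application to the Risk-Averse Kolmogorov Equation}\label{s:ode}

Let $\Gf_t(x)$, $t\ge0$, be risk multigenerators in the sense of \cite{DR}:
nonempty compact convex sets of possible $x$-rows of a generator, measurable in
$t$ and uniformly bounded. According to \cite[Thm.~8.3]{DR}, the risk of a
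running cost $\int_t^Tc_s(X_s)\,ds$, with a bounded measurable rate $c$, is
found from the equation
\begin{equation}\label{ode}
\frac{dv_t(x)}{dt}=-c_t(x)-\max_{D\in\Gf_t(x)}\sum_{y\in\Xc}D(y)v_t(y),
\qquad v_T=0 .
\end{equation}
The right-hand side is Lipschitz continuous in $v$. Since $D(y)\ge0$ for
$y\ne x$, the equation obeys the comparison principle. Its solution operators
$S_{t,r}$, for $c=0$ and arbitrary terminal values, form a positively
homogeneous Markov risk measure, which is continuous in time.

\begin{theorem}\label{t:ode}
Let $X$ be a finite irreducible continuous-time chain with at least two states.
\begin{enumerate}
\item Suppose that the chain is not symmetric and that, for all
$0\le t<T<\infty$ and $x\in\Xc$, the value $v_t(x)$ is monotonic with respect to
the stochastic order of running costs under $P_{t,x}$. Then
$\Gf_t(x)=\{G(\cdot|x)\}$ for all $x$ and almost all $t$.
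\item Suppose that $\Gf(x)$ does not depend on time and contains $G(\cdot|x)$
for every $x$, and that some $\Gf(x)$ is not a singleton. Then there are
$\tau,\delta'>0$ and two piecewise constant $\tau$-periodic cost rates $c,c'$
such that, for every horizon $T=n\tau$ and every initial state $x$,
\[
\int_0^Tc_s(X_s)\,ds\st\int_0^Tc'_s(X_s)\,ds,
\qquad\text{but}\qquad v_0(x)\ge v_0'(x)+n\delta' .
\]
Here $v$ and $v'$ solve \eqref{ode} with the rates $c$ and $c'$.
\end{enumerate}
\end{theorem}
\begin{proof}
With a cost \eqref{cost} we associate the running cost
\[
Z^\varepsilon=\sum_i\frac1\varepsilon\int_{t_i}^{t_i+\varepsilon}f_i(X_s)\,ds .
\]
If a term is dated at the initial time, we first replace it by the constant that
it equals. The variable $Z^\varepsilon$ lies within the bounds \eqref{bounds},
and it equals $Z$ unless the chain jumps in one of the intervals
$[t_i,t_i+\varepsilon]$. By stability, $Z\prec W$ implies
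$Z^\varepsilon\st W^\varepsilon$ for small $\varepsilon$. This holds under
$P_{t,x}$ and under the conditional laws in \eqref{bridge}. Across the $i$th
interval, the backward solution of \eqref{ode} increases by
$f_i+O(\varepsilon)$. Hence the risk of $Z^\varepsilon$ converges to
$\varrho_t(Z)$ as $\varepsilon\downarrow0$.

(i) It follows that $S$ is weakly stochastically monotonic, and Theorem
\ref{t:main} applies. Continuity in time excludes the Hurwicz measures, and
positive homogeneity excludes $\gamma\ne0$. Thus $S_{t,r}=Q_{r-t}$. We insert
$v_t=Q_{r-t}f$ in the differential equation with $c=0$, for integer $r$ and for
$f$ from a countable dense set. Since $Q_{r-t}$ is invertible, for almost all
$t$ the support function of $\Gf_t(x)$ is $v\mapsto Gv(x)$. This proves the
claim.

(ii) The comparison principle gives $S_t\ge Q_t$. Alternative (i) of Theorem
\ref{t:reversal} is excluded, because $S$ is continuous, positively homogeneous,
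and different from $Q$. Let $Z$ and $W$ be the costs constructed in the proof of
that theorem. Choose $\varepsilon$ so small that all the intervals above lie in
$(0,\tau)$, that $Z^\varepsilon\st W^\varepsilon$ under every law in
\eqref{bridge}, and that the risks of $Z^\varepsilon$ and $W^\varepsilon$ are,
at every state, at least $2\delta/3$ and at most $\delta/3$, respectively.
Extend their rates periodically. Conditioning on $X_0,X_\tau,\dots,X_{n\tau}$
gives the stochastic order, as before. The solution operators over one period
are monotonic and translation invariant. Hence $v_0\ge2n\delta/3$ and
$v_0'\le n\delta/3$.
\end{proof}

Part (ii) covers the multigenerators calculated in \cite[Thms.~7.6 and 7.7]{DR}
for the Average Value at Risk and for the first-order mean--semideviation with a
nonzero coefficient. For these models, equation \eqref{ode} defines a coherent
and time-consistent evaluation. If $T\ge\tau$, however, this evaluation is not
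generated by any coherent, stochastically conditionally time-consistent risk
measure. Indeed, the two rates above, set to zero after time $\tau$, contradict
\cite[Def.~3.1]{DR} with $t=0$ and $r=T$.

\begin{thebibliography}{99}

\bibitem{AGKW} M.~Aizenman, F.~Germinet, A.~Klein, and S.~Warzel, On Bernoulli
decompositions for random variables, concentration bounds, and spectral
localization, \emph{Probab. Theory Related Fields} 143 (2009).

\bibitem{ADEH} P.~Artzner, F.~Delbaen, J.-M.~Eber, and D.~Heath, Coherent
measures of risk, \emph{Math. Finance} 9 (1999).

\bibitem{AN} G.~Aubrun and I.~Nechita, Stochastic domination for iterated
convolutions and catalytic majorization, arXiv:0707.0211.

\bibitem{BPS} M.~Beiglb\"ock, S.~M.~Pesenti, and M.~Sylvestre, Adapted law
invariance and time-consistent dynamic risk measures, arXiv:2607.04392.

\bibitem{BDMS} Z.~Bensaid, R.~Dumitrescu, A.~Matoussi, and W.~Sabbagh,
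Law-invariant BSDEs and dynamic risk measures: new characterizations,
arXiv:2604.11382.

\bibitem{BGPJD} A.~Benyamine, J.~Grand-Cl\'ement, M.~Petrik, M.~I.~Jordan, and
A.~Durmus, Dynamic programming for epistemic uncertainty in Markov decision
processes, arXiv:2602.03381.

\bibitem{CDK} P.~Cheridito, F.~Delbaen, and M.~Kupper, Dynamic monetary risk
measures for bounded discrete-time processes, \emph{Electron. J. Probab.} 11
(2006).

\bibitem{DR} D.~Dentcheva and A.~Ruszczy\'nski, Time-consistent risk measures
for continuous-time Markov chains, arXiv:1701.08453.

\bibitem{FR} J.~Fan and A.~Ruszczy\'nski, Process-based risk measures and
risk-averse control of discrete-time systems, arXiv:1411.2675.

\bibitem{Fol} H.~F\"ollmer, Spatial risk measures and their local specification:
the locally law-invariant case, \emph{Stat. Risk Model.} 31 (2014).

\bibitem{Fritz} T.~Fritz, Characterizing the asymptotic and catalytic stochastic
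orders on topological abelian groups, arXiv:2004.13655.

\bibitem{GKLT} M.~J.~Goovaerts, R.~Kaas, R.~J.~A.~Laeven, and Q.~Tang, A
comonotonic image of independence for additive risk measures, \emph{Insurance
Math. Econom.} 35 (2004).

\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya,
\emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{KS} M.~Kupper and W.~Schachermayer, Representation results for law
invariant time consistent functions, \emph{Math. Financ. Econ.} 2 (2009).

\bibitem{MGV} A.~Marthe, A.~Garivier, and C.~Vernade, Beyond average return in
Markov decision processes, arXiv:2310.20266.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, Monotone additive
statistics, \emph{Econometrica} 92 (2024).

\bibitem{Rus} A.~Ruszczy\'nski, Risk-averse dynamic programming for Markov
decision processes, \emph{Math. Program.} 125 (2010).

\bibitem{Turgut} S.~Turgut, Catalytic transformations for bipartite pure states,
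\emph{J. Phys. A} 40 (2007).

\end{thebibliography}

\end{document}
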